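# On Pointwise Minimax Exponents in Nonparametric Registration of Smooth Images

Claude

*Autonomous unpublished manuscript*

## Abstract

Image registration seeks the transformation $T$ that carries one noisy $n\times n$ image to another. Qiu and Xing (2013) gave a pointwise consistency theorem for a nonparametric $T$. We show that, when the Jacobian of $T$ is nonsingular, its separation condition can hold only in a trivial case. We then determine how accurately $T(x)$ can be estimated. Suppose that $T$ is bi-Lipschitz and the reference image $R$ is infinitely differentiable near $x$. Under Gaussian noise, the minimax error over small $C^1$ perturbations of $T$ is $n^{-\alpha+o(1)}$, where $\alpha=1/\{(m+1)\lambda\}$, $m$ is the multiplicity of $R-R(x)$ at $x$, and $\lambda$ is its contact exponent. The exponent is zero wherever $\nabla R\neq0$. When it is positive, a local matching estimator attains the rate $(\log n/n)^\alpha$ almost surely, without knowledge of $R$. It needs only finite noise variance and a search region free of edges and of duplicate features. The lower bound holds even if $R$ is known. For $C^2$ images whose critical points have nonsingular Hessians and distinct intensities, we also obtain bounds that are uniform on compact sets and sharp up to a logarithm. Points on edges are not treated.

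*Key Words:* Contact exponent; Degenerate pixels; Identifiability; Local smoothing; Minimax lower bound; Moment matching; Variable bandwidth.

## 1 Introduction

Suppose that an organ is scanned twice, and a physician marks a point on the first scan. Where is that point on the second? Image registration (IR) answers by estimating a transformation $T$ between the scans. Making the scans look alike is not enough, because an incorrect transformation can also do that (Rohlfing and Avants 2012). We therefore need to know at which points $T$ can be recovered, and how accurately.

For parametric transformations this question has been studied in detail (e.g., Robinson and Milanfar 2004, Bigot et al. 2009). For nonparametric transformations, Xing and Qiu (2011) and Qiu and Xing (2013) developed a local smoothing approach. The latter paper calls a pixel degenerate if the reference image $R$ is constant near it, or constant on a line segment through it. Its main result, Theorem 3, gives the almost sure error bound $O(h_n)$ for a matching estimator with bandwidth $h_n$. It concerns one non-degenerate pixel that is neither on an edge nor an isolated critical point. It assumes sixth moments of the noise, a locally $C^1$ transformation, and a separation condition on image patches. The authors ask whether the conditions can be weakened, whether a uniform result holds, and whether variable bandwidths help. We know of no later work that gives the optimal accuracy in this model.

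We first show that the separation condition cannot hold, apart from a trivial case, when the Jacobian of $T$ is nonsingular. In fact, $T(x)$ is never identifiable where $\nabla R(x)\ne0$, however curved the level line is. This is a form of the classical aperture problem (Horn and Schunck 1981).

Our main result replaces the division into degenerate and non-degenerate pixels by the exponent
$$\alpha(x)=\frac1{(m+1)\lambda},$$
where $m$ and $\lambda$ are defined in Section 2. At every point near which $R$ is $C^\infty$ and $T$ is bi-Lipschitz, the local minimax error under Gaussian noise is $n^{-\alpha(x)+o(1)}$. Given a suitable search region, one variable-bandwidth estimator attains every positive exponent under a second moment condition. For $C^2$ images whose critical points have nonsingular Hessians and distinct intensities, the same estimator is optimal up to a logarithm, uniformly on compact sets.

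When $\lambda=1$, our rate corresponds to the known rate for locating a mode with power-law decay (Arias-Castro et al. 2021). The main difficulty is the lower bound when $\lambda>1$. The information then lies in a long, thin valley of the image, and one might hope to average along it. We prove that random bending of the valley prevents any polynomial gain. The closest phenomenon we know is the difficulty of detecting an unknown path in noise (Arias-Castro et al. 2008). Our multiscale bending is inspired by the unpredictable paths of Häggström and Mossel (1998) used there. In our problem, however, the valley is present under both hypotheses, and every image must be an exact deformation of the given $R$. We meet these constraints by matching moments one short stretch of the valley at a time. Moment matching for lower bounds goes back to Lepski et al. (1999); see also Cai and Low (2011).

Section 2 describes the problem and defines the exponent. Section 3 introduces the estimator, and Section 4 states its properties and the lower bound. Examples are given in Section 5 and remarks in Section 6. The results of Section 4 are proved in the Appendix.

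## 2 The IR Problem and the Mapping Transformation

Let $R$ and $M$ be bounded functions on $[0,1]^2$, called the reference and moved images. At the pixels $z=(i/n,j/n)$, $1\le i,j\le n$, we observe
$$Z_R(z)=R(z)+\varepsilon_R(z),\qquad Z_M(z)=M(z)+\varepsilon_M(z).\tag{1}$$
The errors are independent, with mean 0 and variances at most $\sigma^2$. Throughout, $T$ is a bi-Lipschitz map between open subsets $U$ and $T(U)$ of $(0,1)^2$, and
$$M(T(x))=R(x),\qquad x\in U.\tag{2}$$
Outside these sets the images are arbitrary. A $C^1$ map with nonsingular Jacobian at $x$ is bi-Lipschitz near $x$. We write $B(x,r)$ for a closed disc, and $c,C$ for positive constants that do not depend on $n$.

The separation condition of Qiu and Xing (2013) is as follows. Their search disc contains $T(x)$. For each $z$ in it at distance more than $h_n$ from $T(x)$, they require $|M(T(x)+s)-M(z+s)|\ge\tau_n$ on a subset of $\{|s|\le h_n\}$ of area $q_n$. Here $h_n\to0$ and $h_n^4/(q_n\tau_n^2)\to0$.

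**Proposition 1** *If $R$ is Lipschitz near $x\in U$ and this condition holds, then for large $n$ the whole search disc lies within $2h_n$ of $T(x)$.*

Indeed, otherwise the disc contains, for infinitely many $n$, a point at distance exactly $2h_n$ from $T(x)$. Since $M=R\circ T^{-1}$ is Lipschitz near $T(x)$, we get $\tau_n\le Ch_n$. Also $q_n\le\pi h_n^2$, so $h_n^4/(q_n\tau_n^2)\ge c$, a contradiction. Thus, in this setting, the condition holds only when every candidate already has error $O(h_n)$. A different description of the local structure of $R$ is needed.

**Definition 1** The image $R$ has *multiplicity* $m\ge1$ at $x$ if it is $C^m$ near $x$, its derivatives of orders $1,\dots,m-1$ vanish at $x$, and some derivative of order $m$ does not. If $R$ is $C^\infty$ near $x$ and all its derivatives vanish at $x$, we set $m=\infty$.

Let $m<\infty$ and $f=R-R(x)$. Choose orthonormal coordinates $(u,v)$ centered at $x$ with $\partial_u^mf(0)\neq0$. Near the origin, the equation $\partial_u^{m-1}f=0$ defines a $C^1$ curve $u=\varphi(v)$ with $\varphi(0)=0$. Put
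$$f_j(v)=\partial_u^jf(\varphi(v),v),\qquad G(v)=\max_{0\le j<m}|f_j(v)|^{1/(m-j)}.\tag{3}$$

**Definition 2** The image has *contact exponent* $\lambda<\infty$ at $x$ if $G(v)\asymp|v|^\lambda$ as $v\to0$. It has $\lambda=\infty$ if $G(v)=O(|v|^p)$ for every $p$. We set $\alpha(x)=1/\{(m+1)\lambda\}$, with $\alpha(x)=0$ if $m$ or $\lambda$ is infinite.

For a $C^\infty$ image with $m<\infty$, the contact exponent always exists. It equals $\min_j\operatorname{ord}(f_j)/(m-j)$, where ord is the order of vanishing at 0. Taylor's formula shows that $\lambda\ge1$. It also shows that $\lambda=1$ unless the degree-$m$ Taylor form of $f$ is a multiple of a power of a linear form. If $m=1$, then $G\equiv0$ and $\lambda=\infty$. Corollary 1 below implies that $\lambda$ does not depend on the axes.

The number $\lambda$ is Hironaka's maximal contact exponent for plane curves (see Brieskorn and Knörrer 1986). The related idea that values of a function along special curves restrict its bi-Lipschitz deformations appears in Henry and Parusiński (2003).

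To measure the difficulty of estimating $T(x)$, fix $R$ and a transformation $T_0$ satisfying (2). Let $0<\kappa\le1/2$ with $B(x,2\kappa)\subset U$. Define $\mathcal T(x,\kappa)$ to be the class of maps $T=T_0\circ\Phi$, where $\Phi$ is a $C^1$ diffeomorphism of the plane that is the identity outside $B(x,\kappa)$ and satisfies $\sup\|D\Phi-I\|\le\kappa$. The corresponding moved image is $R\circ T^{-1}$ on $T_0(U)$ and is unchanged elsewhere. If $T_0$ is $C^1$, so is every member of the class. For i.i.d. $N(0,\sigma^2)$ errors with $\sigma>0$, the *local minimax error* is
$$\rho_n(x,\kappa)=\inf\Big\{\delta>0:\ \sup_{T\in\mathcal T(x,\kappa)}P\big(|\widetilde T-T(x)|>\delta\big)\le\tfrac14\text{ for some estimator }\widetilde T\Big\}.\tag{4}$$
The estimators in (4) may use $R$, $T_0$ and $\sigma$.

**Theorem 1** *(i) Let $R\in C^2(U)$, and let $K$ be compact with $B(x,2\kappa)\subset U$ for all $x\in K$. There is $c>0$ such that, for each $x\in K$, some $T\in\mathcal T(x,\kappa)$ gives the same images as $T_0$ and satisfies $|T(x)-T_0(x)|\ge c|\nabla R(x)|$.*

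*(ii) If $R$ is real analytic near $x$ and $\alpha(x)=0$, then some $T\in\mathcal T(x,\kappa)$ gives the same images as $T_0$ and has $T(x)\ne T_0(x)$.*

To prove (i), choose coordinates centered at $x$ with $\nabla R(x)=(g,0)$, $g>0$, and let $\Xi(u,v)=(f(u,v)/g,v)$. Take $\varrho=c_1g\le\kappa$ with $c_1$ small. On $B(0,\varrho)$ we have $\|D\Xi-I\|\le1/2$, and $D\Xi$ is $(1/\varrho)$-Lipschitz. So $\Xi$ maps this disc diffeomorphically onto a set containing $B(0,\varrho/2)$. Fix a smooth $\psi$ supported in $B(0,1/4)$ with $\psi(0)=1$, and let $e_2=(0,1)$. The map
$$\Phi=\Xi^{-1}\circ\{\mathrm{id}+\tau\varrho\,\psi(\cdot/\varrho)e_2\}\circ\Xi,$$
extended by the identity, preserves $R$, moves $x$ by at least $\tau\varrho$, and satisfies $\|D\Phi-I\|\le C\tau$. A small $\tau$ gives (i).

In (ii), if $m=\infty$, then $R$ is locally constant. Otherwise all $f_j$ vanish identically, so $f$ is $(u-\varphi(v))^m$ times a nonvanishing analytic function. Hence $f=\pm t^m$ for an analytic $t$ with $\nabla t\neq0$, and the same construction applies to $t$.

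## 3 Proposed Intensity-Based Image Registration Method

We keep the patch matching idea of Qiu and Xing (2013), but change the dissimilarity measure and choose the bandwidth from the data.

### 3.1 Detection of the local scale

Let $\ell_n=\log n/n$ and $H_n=\{j/n:1\le j\le n/\log n\}$. For $h\in H_n$, let $W_h=[-h,h]^2\cap(\mathbb Z/n)^2$. For a function $F$ on $W_h$, define
$$\|F\|_h=\frac1{|W_h|}\max_A\Big|\sum_{s\in A}F(s)\Big|,$$
where $A$ ranges over the lattice rectangles in $W_h$. This norm averages the noise before taking absolute values. Unlike a mean squared difference, it involves no products of errors.

Let $Z_R^h$ and $Z_M^h$ be the observations clipped to $[-nh/\sqrt{\log n},\,nh/\sqrt{\log n}]$, a standard protection against heavy tails. Images and observations are set to 0 outside the design space. With $x_n$ the pixel nearest to $x$, define
$$\widehat h(x)=\min\Big\{h\in H_n:\ \min_{a\in\mathbb R}\|Z_R^h(x_n+\cdot)-a\|_h>\ell_n/h\Big\},\tag{5}$$
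and take $\max H_n$ if the set is empty. This is the first scale at which $R$ is visibly nonconstant around $x$. Choosing a window by testing residuals follows Spokoiny (1998).

### 3.2 Estimation of the mapping transformation

Let $\mathcal S$ be a compact search region, such as the disc $B(x,r)$. With $h=\widehat h(x)$, define
$$\widehat T(x)\in\arg\min_{z\in\mathcal S,\ z\text{ a pixel}}\big\|Z_R^h(x_n+\cdot)-Z_M^h(z+\cdot)\big\|_h.\tag{6}$$
The search region is the only input that the user has to choose.

## 4 Statistical Properties of the Proposed Method

Theorem 2 bounds the error of (6), and Theorem 3 shows that its exponent cannot be improved.

**Theorem 2** *Assume (1) and (2). Let $R\in C^m(U)$ have multiplicity $m<\infty$ and contact exponent $\lambda<\infty$ at $x\in U$. Let $\mathcal S\subset T(U)$ be a fixed compact set with $T(x)$ in its interior. Assume that $x$ is the only point of $T^{-1}(\mathcal S)$ at which $R-R(x)$ and all its derivatives of order less than $m$ vanish. Then, with probability $1-O(n^{-2})$, and hence almost surely for all large $n$,*
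$$\widehat h(x)\asymp\ell_n^{1/(m+1)},\qquad|\widehat T(x)-T(x)|\le C\,\widehat h(x)^{1/\lambda}\le C'\Big(\frac{\log n}n\Big)^{\alpha(x)}.\tag{7}$$

The uniqueness assumption holds for every sufficiently small $\mathcal S$. A nearby point violating it would lie on the curve $u=\varphi(v)$ and satisfy $G(v)=0$, which forces $v=0$. For $\lambda=1$, (7) is a bound of the form $O(h_n)$ sought by Qiu and Xing, now with a fixed search region and conditions that can be met.

**Theorem 3** *Let $R\in C^2(U)$, and suppose that $\alpha(x)$ is defined. For every admissible $\kappa$ and every $b>\alpha(x)$,*
$$\rho_n(x,\kappa)\ge n^{-b}\quad\text{for all large }n.\tag{8}$$
*If $\lambda=1$, then $\rho_n(x,\kappa)\ge cn^{-\alpha(x)}$ for all large $n$.*

**Corollary 1** *Let $R\in C^\infty(U)$. For every $x\in U$ and every sufficiently small $\kappa$,*
$$\rho_n(x,\kappa)=n^{-\alpha(x)+o(1)}.$$
*The same holds for $R\in C^2(U)$ at each point where $\alpha(x)$ is defined.*

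The corollary concerns each individual image, not the worst image in a smoothness class. With Theorem 2, it shows that knowing $R$ exactly does not improve the exponent. For analytic images, Theorem 1 adds a dichotomy: $T(x)$ is either estimable at a polynomial rate or not identifiable.

By Theorem 1, no estimator is consistent on a set containing a point with nonzero gradient. The next result gives the uniform statement that does hold.

**Theorem 4** *Assume (1) and (2). Let $R\in C^2(U)$, and assume that its critical points have nonsingular Hessians and distinct intensities. Let $K\subset U$ be compact. Use the search regions $B(x,r)$, where $r>\max_{x\in K}|T(x)-x|$ and $B(x,r)\subset T(U)$ for all $x\in K$. Then, almost surely for all large $n$, simultaneously for all $x\in K$,*
$$|\widehat T(x)-T(x)|\le C\{|\nabla R(x)|+\ell_n^{1/3}\},\qquad|M(\widehat T(x))-R(x)|\le C\ell_n^{1/2}.\tag{9}$$
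*Conversely, for $\kappa$ as in Theorem 1(i), all large $n$ and all $x\in K$,*
$$\rho_n(x,\kappa)\ge c\{|\nabla R(x)|+n^{-1/3}\}.\tag{10}$$

So the estimator matches the true intensities uniformly, and its geometric error is optimal at every point of $K$ up to a factor of order $(\log n)^{1/3}$.

## 5 Examples

Table 1 follows from (3), Theorem 1 and Corollary 1.

Table 1: Minimax exponents at the origin.

| $R-R(0)$ | $m$ | $\lambda$ | $\alpha$ |
|---|---|---|---|
| $u-v^2$ | 1 | $\infty$ | 0 (not identifiable) |
| $(u-v^2)^2$ | 2 | $\infty$ | 0 (not identifiable) |
| $u^2\pm v^2$ | 2 | 1 | $1/3$ |
| $u^2+v^p$, integer $p\ge3$ | 2 | $p/2$ | $2/(3p)$ |
| $u^2v$ | 3 | 1 | $1/4$ |
| $u^3+v^4$ | 3 | $4/3$ | $3/16$ |
| $u^3+uv^4$ | 3 | 2 | $1/8$ |
| $(u-v^2)^2(v-u^2)^2$ | 4 | 1 | $1/5$ |

In the first two rows the origin is non-degenerate in the sense of Qiu and Xing, yet $T(0)$ cannot be recovered. For $u^2v$ and $u^3+uv^4$ it is degenerate in their sense, yet $T(0)$ can be recovered at a polynomial rate.

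The image $u^2+v^4$ illustrates why Theorem 3 needs more than two hypotheses. If two transformations in $\mathcal T(0,\kappa)$ differ by $d$ at the origin, their moved images differ by at least $cd^4$ on a set of area at least $cd^3$. Their squared $L^2$ distance is then at least $cd^{11}$, which exceeds the noise level $n^{-2}$ once $d\gg n^{-2/11}$. The true rate, $n^{-1/6+o(1)}$, is polynomially slower.

## 6 Concluding Remarks

We have found the minimax exponent of nonparametric registration at every point where the image is $C^\infty$ and the transformation is bi-Lipschitz. Several questions remain. Our bounds differ by a logarithmic factor when $\lambda=1$, and by a factor $n^{o(1)}$ when $\lambda>1$. The class $\mathcal T(x,\kappa)$ restricts only first derivatives, and bounds on higher derivatives of $T$ may lead to other exponents. Edge points, which Theorem 3 of Qiu and Xing also excludes, need a separate analysis. Finally, we have not studied the finite-sample performance of (6).

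## Appendix: Proofs

### A.1 Four lemmas

**Lemma 1** *With probability $1-O(n^{-2})$, for all $h\in H_n$, all pixels $z$, and $I\in\{R,M\}$,*
$$\|Z_I^h(z+\cdot)-I(z+\cdot)\|_h\le\ell_n/(2h).$$

*Proof.* Clipping at $B=nh/\sqrt{\log n}$ changes a mean by at most $EZ^2/B\le C\sqrt{\log n}/(nh)$, and does not increase the variance. A rectangle contains at most $9(nh)^2$ pixels. By Bernstein's inequality, its centered sum has absolute value at most $C(nh\sqrt{\log n}+B\log n)$, except with probability $n^{-7}$. There are $O(n^5)$ pairs of a bandwidth and a rectangle. So, with the stated probability, all the norms are at most $C\sqrt{\log n}/(nh)$. This is below $\ell_n/(2h)$ for large $n$. ∎

All upper bounds are proved on this event. Let $h=\widehat h(x)$, and compare the criterion (6) at $\widehat T(x)$ with its value at the pixel nearest to $T(x)$. The triangle inequality and the Lipschitz property of $T^{-1}$ give
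$$\|M(\widehat T(x)+\cdot)-R(x)\|_h\le3\sup_{B(x,Ch)}|R-R(x)|+2\ell_n/h.\tag{A.1}$$

**Lemma 2** *Let $R\in C^m(U)$ and let $\mathcal S\subset T(U)$ be compact. For large $n$, all $h\in H_n$ with $nh\ge C$, all pixels $z\in\mathcal S$, and all real $a$,*
$$\max_{|\mu|<m}h^{|\mu|}\,|\partial^\mu(R-a)(T^{-1}z)|\le C\{\|M(z+\cdot)-a\|_h+h^m\}.$$

*Proof.* Call the left side $Q$, and put $y=T^{-1}z$. We may assume that $Q$ exceeds a large multiple of $h^m$. The set $T^{-1}(z+[-h,h]^2)$ lies between $B(y,ch)$ and $B(y,Ch)$. Taylor's formula and the equivalence of norms on polynomials of degree less than $m$ give
$$\sup_{B(y,ch)}|R-a|\ge cQ,\qquad\sup_{B(y,Ch)}|\nabla R|\le CQ/h.$$
Thus $M(z+\cdot)-a$ is $(CQ/h)$-Lipschitz on $[-h,h]^2$, and its absolute value reaches $cQ$. It has one sign and absolute value at least $cQ/2$ on a subsquare of side $c'h$. Summing over that subsquare proves the lemma. ∎

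**Lemma 3** *Let $h\to0$ and $nh\to\infty$, where $x$ may depend on $n$. Suppose that, for some $A_n>0$, the functions $\{R(x+hs)-R(x)\}/A_n$ converge uniformly on $[-2,2]^2$ to a nonconstant polynomial. Then $\min_a\|R(x_n+\cdot)-a\|_h\ge cA_n$ for large $n$.*

*Proof.* There are two small squares in $(-1,1)^2$ on which the ranges of the polynomial are a positive distance apart. Any constant is at least half that distance from one of the ranges. Sum over the corresponding square. ∎

For lower bounds we use the usual reduction to testing (Tsybakov 2009, Chapter 2). Suppose that two priors on $\mathcal T(x,\kappa)$ give data distributions at total variation distance less than $1/2$. Suppose also that the values of $T(x)$ on their supports are at least $d$ apart. Then $\rho_n(x,\kappa)\ge d/2$, since otherwise an estimator would give a test whose two error probabilities sum to at most $1/2$.

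**Lemma 4** *Let $m\ge1$ and $w=n^{-1/(m+1)}$. If $|\nabla R|\le Cw^{m-1}$ on $B(x,w)$, then $\rho_n(x,\kappa)\ge cw$ for large $n$.*

*Proof.* Compare $\Phi=\mathrm{id}$ with $\Phi=\mathrm{id}+\tau w\,\psi((\cdot-x)/w)e_2$. The moved images differ by at most $C\tau w^m$, at $O(n^2w^2)$ pixels. So the Gaussian mean vectors are within $C\tau$ of each other. Take $\tau$ small. ∎

### A.2 Proof of Theorem 2

Let $h_*=\ell_n^{1/(m+1)}$. Since $|R-R(x)|\le Ch^m$ on $B(x,Ch)$, the threshold in (5) is not crossed for $h\le ch_*$. By Lemma 3 with $A_n=h^m$, it is crossed when $h$ is a large fixed multiple of $h_*$, rounded to $H_n$. Hence $h=\widehat h(x)\asymp h_*$.

Put $y=T^{-1}\widehat T(x)$. By (A.1) and Lemma 2,
$$|\partial^\mu f(y)|\le Ch^{m-|\mu|},\qquad|\mu|<m.\tag{A.2}$$
By compactness and the uniqueness assumption, $y$ lies in any given neighborhood of $x$ once $n$ is large. Write $y=(u,v)$. As $\partial_u^mf$ is bounded away from zero there, (A.2) gives $|u-\varphi(v)|\le Ch$. Taylor expansion along the segment from $(u,v)$ to $(\varphi(v),v)$ then gives $|f_j(v)|\le Ch^{m-j}$ for $j<m$. Thus $G(v)\le Ch$ and $|v|\le Ch^{1/\lambda}$. Finally $|u|\le C(|v|+h)$, and $T$ is Lipschitz. This proves (7). The almost sure statement follows from the Borel–Cantelli lemma. ∎

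### A.3 Proof of Theorem 3

Theorem 1 covers $m=1$. Lemma 4 covers $\lambda=1$ and, applied with arbitrarily large $m$, the case $m=\infty$. It remains to treat $2\le m<\infty$ and $\lambda>1$. We use only the bound $G(v)\le C|v|^\lambda$. So we may assume $\lambda<\infty$, replacing an infinite $\lambda$ by a large finite one.

Choose $b'$ and $b''$ with
$$\frac1{(m+1)\lambda}<b'<b,\qquad\max\Big\{b',\frac1{m+1}\Big\}<b''<\lambda b'.$$
Put $\delta=n^{-b'}$, $w=n^{-b''}$ and $N=\lfloor\delta/w\rfloor$. Then $N\to\infty$, $\delta^\lambda=o(w)$, and $w^m(1+nw)$ decays like a power of $n$. Fix an integer $k\ge1$ such that
$$N\{w^m(1+nw)\}^{k+1}\to0.\tag{A.3}$$

We construct two indistinguishable priors whose values of $T(x)$ are at least $c\delta$ apart. The constants $\tau,L,J,t,\eta$ are chosen in that order, and then $n$ is taken large. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and is supported in $(-2,2)$.

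**Step 1: Straightening the image.** Let $c_0=\partial_u^mf(0)/m!$, and define
$$\Sigma(u,v)=(wu+\varphi(wv),\,wv),\qquad F_0=\frac{f\circ\Sigma}{c_0w^m}.$$
We claim that, uniformly on $[-4N,4N]^2$,
$$F_0-u^m=o\big((1+|u|)^m\big),\qquad\nabla(F_0-u^m)=o\big((1+|u|)^{m-1}\big).\tag{A.4}$$

Take any sequence $(u_n,v_n)$ in these squares. Put $s_n=w(1+|u_n|)\in[w,5\delta]$ and
$$\widetilde f_n(p)=f(\Sigma(0,v_n)+s_np)/(c_0s_n^m).$$
On $|v|\le C\delta$ we have $G=o(s_n)$. Taylor expansion in $u$ about the curve $u=\varphi(v)$ therefore shows that $\widetilde f_n(p)\to(p_1-\varphi'(0)p_2)^m$ locally uniformly. The derivatives of $\widetilde f_n$ of order $m\ge2$ are locally bounded, so by interpolation the gradients also converge locally uniformly. Since $\varphi$ is $C^1$,
$$\frac{F_0\big((0,v_n)+(1+|u_n|)p\big)}{(1+|u_n|)^m}=\widetilde f_n\Big(p_1+\frac{\varphi(wv_n+s_np_2)-\varphi(wv_n)}{s_n},\,p_2\Big)\longrightarrow p_1^m$$
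locally in $C^1$. Evaluation at $p=(u_n/(1+|u_n|),0)$ proves (A.4).

**Step 2: Sliding along the valley.** For a small $\tau>0$, let $S_0=\mathrm{id}$ and
$$S_1(u,v)=\big(u,\ v+\tau N\chi(2u/N)\chi(2v/N)\big).$$
Then $\|DS_1-I\|\le C\tau$ and $S_1^{-1}(0)=(0,-\tau N)$. Since $S_1$ preserves $u$, the function $F_1=F_0\circ S_1$ also satisfies (A.4). Hence
$$F_*=\chi(u)(F_1-F_0)$$
is supported in $(-2,2)\times(-N,N)$ and has $\|F_*\|_{C^1}=o(1)$. This is the part of the slide that must be hidden. Away from the valley, small changes of intensity can be produced by deformations, as follows.

*Claim.* Let $E$ be $C^1$, supported in $[-2N,2N]^2$, and zero for $|u|\le1$. Suppose that $|E|\le\tau|u|^m$ and $|\nabla E|\le\tau|u|^{m-1}$. Then, for $\iota\in\{0,1\}$, we have $F_\iota+E=F_\iota\circ V$ for a $C^1$ map $V(u,v)=(u+e(u,v),v)$ with $|\nabla e|\le C\tau$ and $e=0$ wherever $E=0$.

To see this, let $1/2<|u|<3N$ and $|v|<3N$. Between $u-|u|/10$ and $u+|u|/10$, the derivative $\partial_uF_\iota$ has one sign and is of order $|u|^{m-1}$, by (A.4). So the equation $F_\iota(u+e,v)=F_\iota(u,v)+E(u,v)$ has a unique solution in that range. It is $C^1$ and satisfies $|e|\le C\tau|u|$. Differentiation gives
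$$\partial_uF_\iota(u+e,v)\,\nabla e=\nabla E+\nabla F_\iota(u,v)-(\nabla F_\iota)(u+e,v),$$
and the right side is $O(\tau|u|^{m-1})$ by (A.4). Setting $e=0$ elsewhere proves the claim, with $C$ depending only on $m$.

**Step 3: Bending the valley.** For a positive integer $L$, put $L_a=10^aL$. Consider the *bumps*
$$\beta_{a,l}(v)=10a\,\chi(v/L_a-l),\qquad a=1,\dots,k+1,\quad l\in\mathbb Z,\quad|l|\le N/L_a+1.$$
Give each bump $\beta$ a bit $\xi_\beta\in\{0,1\}$, and let $\gamma_\xi=\sum_\beta\xi_\beta\beta$. For each $a$, at most four bumps are nonzero at a point. So $\gamma_\xi$ is bounded by a constant depending only on $k$, and we can choose $L$ so that $|\gamma_\xi'|\le\tau$. Choose an integer $J$ with $|\gamma_\xi|\le\min(\tau J,J-2)$ for all $\xi$, and define
$$\Gamma_\xi(u,v)=\big(u-\chi(u/J)\gamma_\xi(v),\,v\big).$$
Then $\|D\Gamma_\xi-I\|\le C\tau$, with $C$ depending only on $\chi$. The map is the identity outside $[-2J,2J]\times[-2N+1,2N-1]$. It sends the bent valley $\{|u-\gamma_\xi(v)|\le1\}$ onto $\{|u|\le1\}$.

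Take a smooth $\vartheta\ge0$, supported in $(-1,1)$, whose integer translates sum to 1. A *site* is a pair of integers $(i,j)$ with $|i|\le2N-1$ and $|j|\le2J$, and $i$ is its *row*. Put $\vartheta_{ij}(u,v)=\vartheta(v-i)\vartheta(u-j)$.

A bump is *active* in row $i$ if its support meets $[i-1,i+1]$. Each row has a bounded number of active bumps. Let $p_i(\xi)$ be the pattern of their bits. On the support of $\vartheta_{ij}$, the map $\Gamma_\xi$ depends only on $p=p_i(\xi)$, and we write it as $\Gamma_p$.

Consider arrays $\theta$ with a vector $\theta_{ij}=(\theta'_{ijp},\theta''_{ijp})_p$ at each site, where $p$ ranges over the possible patterns of row $i$. For a constant $\eta\in(0,1)$, define
$$Y_\theta=F_0+\sum_{i,j,p}\vartheta_{ij}\Big\{\theta'_{ijp}\,(F_0\circ\Gamma_p-F_0)+\theta''_{ijp}\,\eta^{-1}F_*\circ\Gamma_p\Big\}.\tag{A.5}$$
This is affine in $\theta$. Once $n$ is so large that $\|F_*\|_{C^1}\le\eta$, the functions multiplying the entries of $\theta$ have $C^1$ norms bounded independently of $n$ and $\eta$.

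Say that $\xi$ *locks* the site $(i,j)$ if $|j-\gamma_\xi(i)|\le4$. If a site is not locked, then $\vartheta_{ij}$ vanishes on the bent valley. A *state* is a pair $\omega=(\xi,\zeta)$, where $\zeta$ is an array with entries in $\{0,t/k,2t/k,\dots,t\}$ and $t\in(0,1)$. Let $\mathbf e_p$ be the unit vector for pattern $p$. For $q=-N,\dots,N+1$, define
$$\theta^q(\omega)_{ij}=\big(\mathbf e_{p_i(\xi)},\ \eta\,\mathbf 1\{i<q\}\,\mathbf e_{p_i(\xi)}\big)+\mathbf 1\{\xi\text{ does not lock }(i,j)\}\,\zeta_{ij}.\tag{A.6}$$
Increasing $q$ switches on $F_*$ one row at a time.

We check that the first and last stages belong to the model. Let $\iota=0$ for $q=-N$, and $\iota=1$ for $q=N+1$. Then
$$Y_{\theta^q(\omega)}=(F_0+\iota F_*)\circ\Gamma_\xi+\widetilde E,$$
where $\widetilde E$ vanishes on the bent valley and $\|\widetilde E\|_{C^1}\le Ct$. Therefore $Y_{\theta^q(\omega)}\circ\Gamma_\xi^{-1}=F_\iota+E$, with
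$$E=\widetilde E\circ\Gamma_\xi^{-1}+\iota\,(1-\chi(u))(F_0-F_1).$$
Choose $t$ small, independently of $\eta$. By (A.4), $E$ satisfies the conditions of the Claim for large $n$. Hence $Y_{\theta^q(\omega)}=F_0\circ S_\iota\circ V\circ\Gamma_\xi$. Define
$$\Phi^{-1}=\Sigma\circ S_\iota\circ V\circ\Gamma_\xi\circ\Sigma^{-1},$$
extended by the identity. This map moves only points within $O(\delta)$ of $x$. Since $D\Sigma/w$ converges uniformly to a fixed invertible matrix, $\|D\Phi-I\|\le C\tau+o(1)$, where $C$ depends only on $R$ and $\chi$. So $T=T_0\circ\Phi$ belongs to $\mathcal T(x,\kappa)$ if $\tau$ was chosen small. Its moved image satisfies
$$M\circ T_0\circ\Sigma=R(x)+c_0w^mY_{\theta^q(\omega)}\quad\text{on }[-4N,4N]^2\tag{A.7}$$
and is unchanged elsewhere.

Both $V$ and $\Gamma_\xi$ preserve $v$. Thus the second coordinate of $\Phi(x)$ is $-\iota\tau Nw$. The values of $T(x)$ at the first and last stages are therefore at least $c\delta$ apart, whatever the states.

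**Step 4: A local moment identity.** Fix $q$ with $|q|\le N$. For $a=1,\dots,k+1$, let $\beta_a=\beta_{a,l}$, where $l$ is an integer nearest to $q/L_a$. Then $\beta_a=10a$ on $|v-q|\le L_a/2$, and $\beta_a$ is active only in rows with $|i-q|\le3L_a$. Let $\mathcal I$ be the set of rows with $|i-q|\le3L_{k+1}$.

The *local variables* are the bits of $\beta_1,\dots,\beta_{k+1}$ and the entries of $\zeta$ in the rows $\mathcal I$. Two states are in the same *class* if they differ only in local variables. Each class has at most $H$ states, with $H$ independent of $n,q,\eta$. Within a class, all the arrays $\theta^q(\omega)$ and $\theta^{q+1}(\omega)$ agree outside the rows $\mathcal I$.

We show that there are numbers $\nu(\omega,\omega')$, zero unless $\omega$ and $\omega'$ are in the same class, such that
$$P(\theta^{q+1}(\omega))-P(\theta^q(\omega))=\sum_{\omega'}\nu(\omega,\omega')P(\theta^q(\omega')),\qquad\sum_{\omega'}|\nu(\omega,\omega')|\le C_1\eta,\tag{A.8}$$
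for every polynomial $P$ of degree at most $k$. The constant $C_1$ does not depend on $n,q,\eta$.

Fix $\omega=(\xi,\zeta)$. For $y\in[0,1]$, put
$$\theta(y)=\theta^q(\omega)+(y/\eta)\{\theta^{q+1}(\omega)-\theta^q(\omega)\}.$$
This array has bounded entries and differs from $\theta^q(\omega)$ only in row $q$. Let $\xi^a$ be $\xi$ with the bit of $\beta_a$ flipped. Define the array $\Delta_a$ to equal $\theta^q(\xi^a,\zeta)-\theta(y)$ at the sites locked by $\xi^a$ in the rows where $\beta_a$ is active, and to equal 0 elsewhere. For $A\subset\{1,\dots,k+1\}$, let $\theta_A=\theta(y)+\sum_{a\in A}\Delta_a$. A finite difference of order $k+1$ annihilates $P$, so
$$P(\theta(y))=-\sum_{A\neq\emptyset}(-1)^{|A|}P(\theta_A).\tag{A.9}$$

Let $A\ne\emptyset$ and $a=\max A$. We compare $\theta_A$ with $\theta^q(\xi^a,\zeta)$, row by row.

- Suppose that $\beta_a$ is not active in row $i$. Then $i\ne q$, and no $\beta_{a'}$ with $a'<a$ is active there. The two arrays agree in the whole row.
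- Suppose that $\beta_a$ is active in row $i$. If $a'<a$ and $\beta_{a'}$ is also active there, then $|i-q|\le3L_{a'}\le L_a/2$. Hence $|\gamma_{\xi^a}(i)-\gamma_{\xi^{a'}}(i)|\ge10a-10a'>8$, so $\xi^a$ and $\xi^{a'}$ lock disjoint sets of sites in this row. Thus every $\Delta_{a'}$ with $a'<a$ vanishes at the sites locked by $\xi^a$, and the two arrays agree at those sites.

So the arrays differ only at sites in the rows $\mathcal I$ that $\xi^a$ does not lock. As the local entries of $\zeta'$ vary, the entries of $\theta^q(\xi^a,\zeta')$ at these sites run through a full product grid, with $k+1$ values in each coordinate. The grid has bounded dimension and spacing $t/k$.

Tensor-product Lagrange interpolation now expresses $P(\theta_A)$ as a linear combination of values $P(\theta^q(\omega'))$, with $\omega'$ in the class of $\omega$. The coefficients are bounded and do not depend on $P$. By (A.9), the same is true of $P(\theta(y))$. Finally, interpolation in $y$ writes $P(\theta(\eta))-P(\theta(0))$ as a combination of $P(\theta(j/k))$, $0\le j\le k$, with coefficients $O(\eta)$. This proves (A.8).

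Taking $P=1$ shows that the matrix $\nu$ has zero row sums. Define the *position* of an entry of $\zeta$ to be its row, and that of a bit to be the center of its bump. The construction uses only the entries of $\zeta$ in the rows $\mathcal I$ and the bits active in those rows. So the coefficients within a class depend only on variables positioned within $\Lambda=6L_{k+1}$ of $q$.

**Step 5: The priors.** Let $\eta'=4HC_1\eta$, and choose $\eta$ so small that
$$\eta'\le\tfrac12,\qquad\{(1+\eta')/(1-\eta')\}^{2\Lambda}\le2.$$
Let $\pi_{-N}$ be uniform on the states. Regarding measures as row vectors, define
$$\pi_{q+1}=\pi_q(I+\nu)^{-1}=\sum_{j\ge0}\pi_q(-\nu)^j,$$
where $\nu$ is the matrix in (A.8) for row $q$. This step preserves the mass of each class. We prove by induction that $\Psi_q=\pi_{q+1}/\pi_q$ satisfies $|\Psi_q-1|\le\eta'$ and depends only on variables at positions at most $q+\Lambda$. In particular, every $\pi_q$ is a probability measure.

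Suppose that this holds for all $q'<q$. The measure $\pi_q$ is proportional to $\prod_{q'<q}\Psi_{q'}$. The local variables of row $q$ have positions at least $q-\Lambda$, so at most $2\Lambda$ of the factors vary within a class $\mathcal C$. Therefore $\pi_q(\omega)\ge\pi_q(\mathcal C)/(2H)$ for $\omega\in\mathcal C$. The series gives
$$|\pi_{q+1}(\omega)-\pi_q(\omega)|\le2C_1\eta\,\pi_q(\mathcal C)\le\eta'\pi_q(\omega).$$
Moreover, $\Psi_q$ is determined by the local variables, the conditional law of $\pi_q$ on the class, and the corresponding block of $\nu$. All of these depend only on variables at positions at most $q+\Lambda$. This completes the induction.

By (A.8) and the identity $\pi_{q+1}(I+\nu)=\pi_q$, every class $\mathcal C$ and every polynomial $P$ of degree at most $k$ satisfy
$$\sum_{\omega\in\mathcal C}\pi_{q+1}(\omega)P(\theta^{q+1}(\omega))=\sum_{\omega\in\mathcal C}\pi_q(\omega)P(\theta^q(\omega)).\tag{A.10}$$

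**Step 6: Comparing the data distributions.** Let $\mathbb P_q$ be the law of the data when $\omega\sim\pi_q$ and $M$ is given by (A.7). The intermediate stages serve only for comparison and need not belong to the model. The observations $Z_R$ are independent of $Z_M$ and have the same law at every stage.

Condition on a class $\mathcal C$ for row $q$. All images arising from it at stages $q$ and $q+1$ agree outside a set of diameter $O(w)$, and differ by $O(w^m)$ on that set. Subtract one of their mean vectors from $Z_M$ and divide by $\sigma$. The two conditional laws become standard Gaussian location mixtures, with mixing vectors $X$ and $X'$ of norm at most
$$s=Cw^m(1+nw).$$
Since (A.5) is affine, (A.10) shows that $X$ and $X'$ have the same moments up to order $k$.

Let $\phi$ be the standard Gaussian density. Expanding the identity $\int\phi(z-z_1)\phi(z-z_2)/\phi(z)\,dz=e^{z_1\cdot z_2}$ gives
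$$\int\frac{\{E\phi(z-X)-E\phi(z-X')\}^2}{\phi(z)}\,dz=\sum_{j>k}\frac{\|EX^{\otimes j}-EX'^{\otimes j}\|^2}{j!}\le Cs^{2(k+1)}.$$
By the Cauchy–Schwarz inequality, the conditional laws are within $Cs^{k+1}$ in total variation. The class masses agree, so the same bound holds for $\mathbb P_q$ and $\mathbb P_{q+1}$. Summing over $q$ and using (A.3), we obtain
$$\mathrm{TV}(\mathbb P_{-N},\mathbb P_{N+1})\le CNs^{k+1}\to0.$$
With the separation in Step 3, this gives $\rho_n(x,\kappa)\ge c\delta\ge n^{-b}$ for large $n$. ∎

### A.4 Proof of Corollary 1

The lower bound is Theorem 3. If $\alpha(x)=0$, the upper bound holds because $\rho_n$ is bounded. Otherwise shrink $U$ so that $R\in C^m(U)$, and take $\mathcal S=T_0(B(x,2\kappa))$. For all $T\in\mathcal T(x,\kappa)$ we have $T^{-1}(\mathcal S)=B(x,2\kappa)$, so the uniqueness assumption holds for small $\kappa$. These maps have a common bi-Lipschitz constant, and $T(x)$ stays a fixed distance from the boundary of $\mathcal S$. The proof of Theorem 2 is therefore uniform over the class, and $\rho_n(x,\kappa)\le C\ell_n^{\alpha(x)}$. ∎

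### A.5 Proof of Theorem 4

Write $g=|\nabla R(x)|$. Uniformly in $x\in K$, we have $|R-R(x)|\le Ch(g+h)$ on $B(x,Ch)$. For small $h$ and large $nh$, we also have
$$\min_a\|R(x_n+\cdot)-a\|_h\ge ch(g+h).$$
Otherwise, take a sequence along which the ratio of the left side to $h(g+h)$ tends to zero. Along a subsequence, $\{R(x+hs)-R(x)\}/\{h(g+h)\}$ converges to a polynomial. Its linear part is nonzero unless $g=o(h)$. In that case $x$ tends to a critical point, and the quadratic part is nonzero. Either case contradicts Lemma 3.

These two bounds, Lemma 1 and (5) show that $h=\widehat h(x)$ satisfies $h^2(g+h)\asymp\ell_n$, uniformly in $x\in K$. In particular, $c\ell_n^{1/2}\le h\le C\ell_n^{1/3}$. Put $y=T^{-1}\widehat T(x)$. Apply (A.1), and Lemma 2 with $m=2$ to the union of the search discs. This gives
$$|R(y)-R(x)|\le Ch(g+h)\le C\ell_n^{1/2},\qquad|\nabla R(y)|\le C(g+h).$$
The first inequality is the second part of (9).

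Both $x$ and $y$ lie in a fixed compact subset of $U$, which contains finitely many critical points. If $g+h$ is below a small constant, nonsingularity of the Hessians puts each of $x$ and $y$ within $C(g+h)$ of a critical point. The critical intensities are distinct, so it is the same critical point, and $|x-y|\le C(g+h)$. If $g+h$ exceeds that constant, this bound is trivial. Since $T$ is Lipschitz, (9) follows.

Finally, (10) follows from Theorem 1 when $g\ge n^{-1/3}$, and from Lemma 4 with $m=2$ when $g<n^{-1/3}$. ∎
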